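\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\mc}{\mathcal}
\newcommand{\gm}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}

\title{Optimal References and the Exact Photon Cost\\ of Holographic Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reference design problem of holographic phase retrieval is solved asymptotically, with its exact constant, over all references and all recovery algorithms. An $n\times n$ specimen of energy $1\ll E\ll n^2$ is to be recovered from one diffraction pattern containing $N_p\gg n^2$ photons. We prove that the smallest achievable worst-case relative squared error is $(\frac32+\sqrt2+o(1))\,n^2/N_p$. We also determine the constant when the specimen has a prescribed spectral profile and the reference has a prescribed set of transmission values, and we identify the optimal energy and spectrum of the reference. The limit is attained by an explicit reference of width $O(n)$, which can be a binary aperture, together with a non-iterative algorithm of cost $O(n^2\log n)$. For energies up to $n^2$, the same design is optimal within a factor of three.
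\end{abstract}

\section{Introduction}

\subsection{Holographic CDI and Reference Design}
In holographic coherent diffraction imaging (CDI), one beam illuminates both an unknown specimen $X$ and a known reference $R$, and a far-field detector counts photons with intensity $|\wh X+\wh R|^2$. The reference makes the lost phase recoverable. It also takes a share of the photon budget and adds shot noise of its own. Barmherzig, Sun, Li, Lane and Cand\`es~\cite{BSLLC} proposed choosing it by optimization. In its general form, the problem is
\begin{equation}\label{eq:problem}
\begin{split}
&\textbf{Given}\quad\text{a class of specimens and a budget of $N_p$ photons,}\\
&\textbf{Minimize}\quad \sup_X\Ex\|\wt X-X\|_F^2\quad\text{over references $R$ and estimates $\wt X$.}
\end{split}
\end{equation}
They computed the error of one linear algorithm, Referenced Deconvolution, and used it to compare the pinhole, slit and block references. The best of the three depends on the spectrum of the specimen. This leaves open which reference is best overall, and how much error is forced by the experiment rather than by the algorithm.

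\subsection{Existing Designs and Known Limits}
The dual reference of~\cite{Dual} combines a pinhole with a block. Experimentalists have strengthened the reference wave with multiple pinholes~\cite{Schlotter} and with uniformly redundant arrays~\cite{Marchesini}. The signal-to-noise calculation in~\cite{Marchesini} already indicates that a bright reference with a flat spectrum should have the right order of error. Nonlinear recovery is known to be possible in closed form when the reference dominates pointwise~\cite{KK}, and maximum likelihood performs well in simulations~\cite{BS}. None of these works gives a lower bound covering all references and algorithms.

The closest lower bound is due to Brady, Schulz and Wang~\cite{BSW}; see also~\cite{Bouchet} for phase microscopy. Their Cram\'er--Rao bound is one photon of squared error per mode, the \emph{quantum limit}. Holography approaches it when the reference becomes infinitely bright, which a photon budget does not allow. In our normalization it corresponds to a relative error of at least $n^2/N_p$, and it does not distinguish between reference shapes. For incoherent coded apertures, where the data are linear in the scene, near-optimal designs are given in~\cite{ATYW}. We know of no previous determination of the value of~\eqref{eq:problem}.

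\subsection{Our Contributions}
\begin{itemize}
\item We find the asymptotic value of~\eqref{eq:problem} (Theorem~\ref{thm:main}). If the specimens have normalized power spectrum $P$, the optimal relative squared error is
\[
\Big(1+\sqrt{\beta/2}\Big)^2\frac{n^2}{N_p},\qquad \beta=\inf_G\int\frac PG,
\]
where $G$ runs over the normalized spectra that can be fabricated. The optimal ratio of reference energy to specimen energy is $\sqrt{\beta/2}$. Without spectral information the constant is $\frac32+\sqrt2$, and binary apertures attain it. Without fabrication constraints the optimal spectrum is $G\propto\sqrt P$.

\item We prove a lower bound for every reference and every estimator, biased or not (Theorem~\ref{thm:lower}). The reference may have any size and position, and may overlap the specimen. One consequence is that no algorithm brings the pinhole, slit, block or dual reference within a constant factor of the optimum on our specimen classes.

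\item We construct a reference and a fast nonlinear algorithm that match this bound (Theorem~\ref{thm:upper}). The guarantee holds for every specimen, however peaked its spectrum, and needs only a constant number of photons per specimen pixel. Exact linear algorithms cannot get below the constant $4$ in the flat case. Referenced Deconvolution loses a factor of order $n^2$ at full contrast, whatever its reference (Theorem~\ref{thm:linear}).
\end{itemize}
The lower bound includes the side-by-side layout of~\cite{BSLLC}. The reference attaining it needs a field of view that is wider by a constant factor.

\subsection{Paper Organization}
Section~\ref{sec:alg} formulates the design problem, states its solution, and describes the reference and the algorithm. Section~\ref{sec:analysis} proves the two error bounds and works out special cases. Section~\ref{sec:disc} discusses what remains open. Two technical lemmas are proved in the appendices.

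\section{Tiled References and Corrected Deconvolution}\label{sec:alg}

\subsection{The Design Problem}
The specimen is a complex array supported on $S=\{0,\dots,n-1\}^2$. For a finitely supported array $Z$ on $\mathbb Z^2$, let $\wh Z(\omega)=\sum_tZ(t)e^{-i\omega\cdot t}$. Integrals and convolutions on the torus $\mathbb T^2$ use the measure of total mass one. The detector is the grid $\Gamma=(2\pi/m)\{0,\dots,m-1\}^2$, and $\gm f=m^{-2}\sum_{\omega\in\Gamma}f(\omega)$.

\begin{definition}
A \textbf{design} $(R,m,\tau)$ consists of a finitely supported reference $R$, a detector size $m$ and an exposure $\tau>0$, such that $S\cup\operatorname{supp}R$ fits in a square of at most $(m+1)/2$ pixels per side. With $Y=|\wh X+\wh R|^2$, the data are the independent variables
\begin{equation}\label{eq:data}
\wt Y(\omega)\sim\frac{m^2}{\tau}\,\mathrm{Pois}\Big(\frac{\tau}{m^2}Y(\omega)\Big),\qquad\omega\in\Gamma.
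\end{equation}
The design \textbf{meets the budget} $N_p$ at specimen energy $E$ if $\tau(E+\|R\|_F^2)\le N_p$.
\end{definition}

This is the noise model of~\cite{BSLLC}, with the exposure fixed before the specimen is known. The expected photon count is $\tau\|X+R\|_F^2$. It equals $\tau(\|X\|_F^2+\|R\|_F^2)$ for disjoint supports, and in general after averaging over the global phase of $X$.

All cumulants of a Poisson variable equal its mean. Hence, for deterministic $g$, the variable $\varrho=\langle g(\wt Y-Y)\rangle$ is centered and satisfies
\begin{equation}\label{eq:moments}
\Ex|\varrho|^2=\tau^{-1}\gm{|g|^2Y},\qquad
\Ex|\varrho|^4\le3(\Ex|\varrho|^2)^2+\tau^{-2}\|g\|_\infty^2\,\Ex|\varrho|^2.
\end{equation}

\begin{definition}
A \textbf{profile} is a continuous function $P>0$ on $\mathbb T^2$ with $\int P=1$. Divide $\mathbb T^2$ into $J^2$ equal squares $\Omega$, called bands. The class $\mc X=\mc X(n,E,P,J)$ consists of all specimens with
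\[
|X(t)|\le1\ \text{ for all }t,\qquad \int_\Omega|\wh X|^2\le E\int_\Omega P\ \text{ for all bands }\Omega.
\]
\end{definition}
For $J=1$, the second condition is simply $\|X\|_F^2\le E$. Relative errors are measured in units of $E$.

\begin{definition}
An \textbf{alphabet} is a subset $\mc A$ of the closed unit disc containing $0$ and $1$. Let $\mc G_{\mc A}$ be the set of strictly positive functions $G$ with $\int G=1$ that are finite nonnegative combinations of spectra $|\wh Z|^2$ of $\mc A$-valued arrays. Set
\[
\beta=\inf_{G\in\mc G_{\mc A}}\int\frac PG,\qquad c_*=\Big(1+\sqrt{\beta/2}\Big)^2.
\]
\end{definition}
Holes in an opaque screen correspond to $\mc A=\{0,1\}$. The Cauchy--Schwarz inequality and the choice $G=1$ give
\begin{equation}\label{eq:beta}
\Big(\int\sqrt P\Big)^2\le\beta\le1,\qquad 1<c_*\le\tfrac32+\sqrt2.
\end{equation}

\begin{theorem}\label{thm:main}
Fix a profile $P$, an alphabet $\mc A$ and $\eps\in(0,1)$. There is $J_0$ such that, for each $J\ge J_0$, there is $C$ for which the following hold whenever $C\le E\le n^2$ and $N_p\ge Cn^2$. If $P=1$, one may take $J_0=1$.
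\begin{enumerate}
\item[(a)] Some design meets the budget, has an $\mc A$-valued reference supported outside $S$, has $m\le Cn$, and admits an estimate computable in $O(n^2\log n)$ operations with
\[
\sup_{X\in\mc X}\Ex\|\wt X-X\|_F^2\le(1+\eps)\,c_*\,\frac{En^2}{N_p}.
\]
\item[(b)] If $E\le n^2/C$, then for every design with an $\mc A$-valued reference that meets the budget, and for every estimator,
\[
\sup_{X\in\mc X}\Ex\|\wt X-X\|_F^2\ge(1-\eps)\,c_*\,\frac{En^2}{N_p}.
\]
For $n^2/C<E\le n^2$, this holds with $1$ in place of $c_*$. It holds with $c_*$ itself if the condition $|X(t)|\le1$ is removed from $\mc X$.
\end{enumerate}
\end{theorem}

\subsection{Tiled References}\label{sec:tiles}
We need a bright reference with a prescribed spectrum in a small area. Its building blocks are binary masks that are complementary in the sense of Golay~\cite{Golay}. The quadratic form below is the usual one for such sequences~\cite{DJ}, and complementary masks have been used as coded apertures in~\cite{DNT}.

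Let $p$ be prime and $s\ge1$. Identify $t\in\{0,\dots,p^s-1\}^2$ with the $2s$ base-$p$ digits $y_1,\dots,y_{2s}$ of its coordinates. For $a,a'\in\mathbb F_p$, let $O_{a,a'}$ be the indicator of
\[
\{t:\ y_1y_2+y_2y_3+\dots+y_{2s-1}y_{2s}+ay_{2s}=a'\}.
\]

\begin{lemma}\label{lem:golay}
We have $\sum_{a,a'}\|O_{a,a'}\|_F^2=p^{2s+1}$. Moreover, at every frequency,
\[
\sum_{a,a'}\Big|\wh O_{a,a'}-\frac1p\sum_{a''}\wh O_{a,a''}\Big|^2=(p-1)p^{2s}.
\]
\end{lemma}
\begin{proof}
For each $a$ the masks partition the square, which gives the first claim. By Parseval's identity on $\mathbb F_p$, the second sum is $p^{-1}\sum_{\chi\ne1}\sum_a|\sum_{a'}\chi(a')\wh O_{a,a'}|^2$, where $\chi$ runs over additive characters. Write $e^{-i\omega\cdot t}=\prod_jz_j^{y_j}$ with $|z_j|=1$. The vector $(\sum_{a'}\chi(a')\wh O_{a,a'})_a$ is obtained from the all-ones vector by applying the matrices $(\chi(ay)z_j^y)_{a,y}$ for $j=1,\dots,2s$. Each is $\sqrt p$ times a unitary matrix, so this vector has squared norm $p^{2s+1}$.
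\end{proof}

Take $\mc A$-valued \emph{motifs} $Z_1,\dots,Z_I$ on $\{0,\dots,b-1\}^2$ such that
\begin{equation}\label{eq:motifs}
G=\gamma^{-1}\sum_i|\wh Z_i|^2>0,\qquad\gamma=\sum_i\|Z_i\|_F^2.
\end{equation}
Since motifs may be repeated, every member of $\mc G_{\mc A}$ is a uniform limit of such functions.

\begin{definition}\label{def:tiled}
For each $(i,a,a')$, form a tile by placing a copy of $Z_i$ at $bt$ for every $t$ with $O_{a,a'}(t)=1$. List each tile $M\ge2$ times, obtaining $T_1,\dots,T_H$ with $H=MIp^2$. Assume $bp^s\le n$, choose an integer $\ell\ge n$, and put $L=8\ell$ and $\nu_j=(M+1)^j$. The \textbf{tiled reference} $R$ consists of the tiles $T_j$ translated by $(0,\nu_jL)$.
\end{definition}

The translated tiles are disjoint from each other and from $S$. For $v\in\CC^H$, write
\[
r_v(\theta)=\sum_jv_je^{-i\nu_j\theta}.
\]
With $v(\omega)=(\wh T_j(\omega))_j$, we have $\wh R(\omega)=r_{v(\omega)}(L\omega_2)$. The repetition of tiles gives $\max_j|v_j|^2\le|v|^2/M$.

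Let $\Pi$ be the orthogonal projection on $\CC^H$ that subtracts the mean over the index $a'$, and split $v=w+d$ with $w=\Pi v$. The part $d$ carries the sharp spectral peaks caused by the nonzero mean of the masks. Lemma~\ref{lem:golay} gives
\begin{equation}\label{eq:Q}
\|R\|_F^2=M\gamma p^{2s+1},\qquad Q:=|w|^2=\Big(1-\frac1p\Big)\|R\|_F^2\,G,\qquad\int|d|^2=\frac{\|R\|_F^2}{p}.
\end{equation}

\subsection{Local Kernels}
When $L\gg n$, the fringe phase $\theta=L\omega_2$ runs through a period while $\wh X$ and $v$ barely change. Locally, then, we must estimate one number from the fringe pattern $|x+r_v(\theta)|^2$. Write $\av$ for the mean over $\theta$, and $\|\cdot\|_q$ for the corresponding norms. The next lemma, proved in Appendix~\ref{app:kernel}, supplies a test function for this purpose.

\begin{lemma}\label{lem:kernel}
For each $\delta\in(0,1/4)$ there is $M_0$ such that, for all $M\ge M_0$ and all $H$, there are an integer $D\ge\nu_H$ and a constant $C$ with the following property. Let $x\in\CC$ and $v=w+d\in\CC^H$, where $w=\Pi v$, $Q=|w|^2>0$ and $\max_j|v_j|^2\le|v|^2/M$. Let $B\ge|x|^2+|v|^2$, and put $f=x+r_v$. Then one can compute, in at most $C$ operations, a trigonometric polynomial $k(\theta)$ of degree at most $D$ such that $\|k\|_\infty\le C/\sqrt Q$ and
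\begin{gather}
\av(k\bar f)=1,\qquad\av(kf)=0,\label{eq:k1}\\
\|kf\|_2\le\Big(1+\frac{|x|^2}{2Q}\Big)^{1/2}+3\Big(\frac{\delta B+|d|^2}{Q}\Big)^{1/2}.\label{eq:k2}
\end{gather}
Moreover, for every $f'=x'+r_{v'}$ with $x'\in\CC$ and $v'\in\CC^H$,
\begin{equation}\label{eq:k3}
|\av(k\ol{f'})|+|\av(kf')|\le C\Big(\frac{|\Pi v'|}{\sqrt Q}+\frac{|x'|+|v'|}{\sqrt B}\Big).
\end{equation}
\end{lemma}

By~\eqref{eq:k1}, testing the intensity against $k$ recovers a small change of $x$ to first order. Inequality~\eqref{eq:k2} bounds the shot noise of this test. Inequality~\eqref{eq:k3} lets us use the same test at nearby frequencies, even where the specimen is far brighter than the reference.

\subsection{The Recovery Algorithm}
Take $m=4DL$, which satisfies the sampling condition in the definition of a design. Let $\Phi_n(u)=\sin^2(nu/2)/(n\sin^2(u/2))$ be the Fej\'er kernel, and set
\[
\Delta(\omega)=\sum_{\|t\|_\infty<n}e^{i\omega\cdot t},\qquad
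\phi(\omega)=\prod_{j=1}^2\frac{\Phi_n(\omega_j-\frac\pi{2n})+\Phi_n(\omega_j+\frac\pi{2n})}2 .
\]
Let $\kappa$ be the multiple of $\Phi_\ell^3$ whose values on $(2\pi/m)\{0,\dots,m-1\}$ sum to one.

\begin{algorithm}[Corrected Deconvolution]\label{alg}
Assign each detected photon independently to one of three groups, with probabilities $\delta,\delta,1-2\delta$. This gives independent data sets $\wt Y_1,\wt Y_2,\wt Y_3$ of the form~\eqref{eq:data}, with exposures $\delta\tau,\delta\tau,(1-2\delta)\tau$. Below, $\xi\in\Gamma$ and grid means are taken over $\omega$.
\begin{enumerate}
\item Compute a linear pilot estimate of $\wh X$,
\[
x(\xi)=Q(\xi)^{-1}\gm{\Delta(\xi-\omega)\,r_{w(\xi)}(L\omega_2)\big(\wt Y_1(\omega)-|\wh R(\omega)|^2\big)}.
\]
\item Estimate the local brightness by $\wt\Lambda(\xi)=\langle\phi(\xi-\omega)\wt Y_2(\omega)\rangle$, and put $B=|x|^2+|v|^2+\wt\Lambda$.
\item Let $k_\xi$ be the kernel of Lemma~\ref{lem:kernel} for $(x(\xi),v(\xi),B(\xi))$. Smooth along detector rows:
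\[
k(\omega,\theta)=\sum_{\xi_2}\kappa(\xi_2-\omega_2)\,k_{(\omega_1,\xi_2)}(\theta).
\]
\item With $F_0(\omega,\theta)=x(\omega)+r_{v(\omega)}(\theta)$, return, for $t\in S$,
\[
\wt X(t)=\gm{\Big[x(\omega)+k(\omega,L\omega_2)\wt Y_3(\omega)-\av\big(k|F_0|^2\big)(\omega)\Big]e^{i\omega\cdot t}}.
\]
\end{enumerate}
\end{algorithm}

Correcting a pilot once with independent data is Le Cam's one-step method~\cite[\S5.7]{vdV}. Here it takes $O(H+D)$ FFTs of size $m\times m$ and a bounded amount of work per pixel, counting the random split of one photon count as one operation.

\section{Error Analysis and Optimality}\label{sec:analysis}

\subsection{Expected Error of the Tiled Reference}

\begin{theorem}\label{thm:upper}
For $G\in\mc G_{\mc A}$ and $\eps>0$ there is $C$ with the following property. If $C\le K\le n^2$, there is an $\mc A$-valued tiled reference with $\|R\|_F^2\le K$ and $m\le Cn$ such that, whenever $\tau K\ge Cn^2$, Algorithm~\ref{alg} satisfies
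\begin{equation}\label{eq:upper}
\Ex\|\wt X-X\|_F^2\le(1+\eps)\frac{n^2}{\tau}\Big(1+\frac12\int\frac{|\wh X|^2}{KG}\Big)\qquad\text{for every }X\in\CC^{n\times n}.
\end{equation}
\end{theorem}

The proof uses the following estimates, verified in Appendix~\ref{app:local}. Angles are represented in $[-\pi,\pi]$.

\begin{lemma}\label{lem:local}
There is an absolute constant $c$ such that the following hold, with $\lambda=n|u|$.
\begin{enumerate}
\item[(a)] $\int\phi=1$, $0\le\phi\le cn^2$, $|\Delta|^2\le cn^2\phi$, and $\phi(\omega+(0,u))\le c(1+\lambda)^2\phi(\omega)$.
\item[(b)] If $f$ is a vector-valued trigonometric polynomial of degree less than $n$ in each variable, then
$|f(\xi+(0,u))-f(\xi)|^2\le c\lambda^2(1+\lambda)^2(\phi*|f|^2)(\xi)$.
\item[(c)] $\sum_u\kappa(u)|u|^j\le c\ell^{-j}$ for $j=2,4$.
\item[(d)] If $f(\omega,\theta)$ is, for each $\omega_1$, a trigonometric polynomial of degree less than $L$ in $\omega_2$ and at most $3D$ in $\theta$, then $\gm{f(\omega,L\omega_2)}=\gm{\av f}$.
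\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume~\eqref{eq:motifs}. Given $\delta$ and $p$, take $M_0\ge\max(1/\delta,b^2/\gamma)$ as in Lemma~\ref{lem:kernel}. Let $s$ be the largest integer with $M_0\gamma p^{2s+1}\le K$, so that $s\ge1$ for large $K$. Let $M=\lfloor K/(\gamma p^{2s+1})\rfloor$. Then
\[
M_0\le M<p^2M_0,\qquad bp^s\le\sqrt K\le n,\qquad(1-\delta)K\le\|R\|_F^2\le K.
\]
In this proof $C_G$ depends only on $G$. The constant $C$ may also depend on the motifs, $\delta$, $p$ and $M_0$, but not on $n,\ell,\tau,K$ or $X$. By~\eqref{eq:Q}, $K/C_G\le Q\le C_GK$. Put
\[
\sigma=\frac{n^2}{\tau K}\le1,\qquad F(\omega,\theta)=\wh X(\omega)+r_{v(\omega)}(\theta),\qquad\Lambda=\phi*(|\wh X|^2+|v|^2),\qquad V=\gm{1+\frac{|\wh X|^2}{2Q}}.
\]
Then $Y(\omega)=|F(\omega,L\omega_2)|^2$, and Lemma~\ref{lem:local}(d) shows that $\Lambda(\xi)=\gm{\phi(\xi-\cdot)Y}$. Also,
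\begin{equation}\label{eq:Lambda}
\Lambda\ge K/C_G,\qquad\gm\Lambda=\|X\|_F^2+\|R\|_F^2\le C_GKV.
\end{equation}

\emph{The pilot.} We have
\[
\av\big[r_{w(\xi)}\big(|F(\omega,\cdot)|^2-|r_{v(\omega)}|^2\big)\big]=\wh X(\omega)\sum_jw_j(\xi)\ol{v_j(\omega)}.
\]
The right side has degree less than $n$ in each coordinate of $\omega$, so convolution with $\Delta$ reproduces it. At $\omega=\xi$ it equals $Q(\xi)\wh X(\xi)$. By Lemma~\ref{lem:local}(d), the error $h=\wh X-x$ is therefore centered. The weight $g$ applied to $\wt Y_1$ in Step~1 satisfies $|g|^2\le Cn^2\phi(\xi-\cdot)/K\le Cn^4/K$. Thus~\eqref{eq:moments} and~\eqref{eq:Lambda} give
\begin{equation}\label{eq:pilot}
\Ex|h|^2\le C\sigma\Lambda,\qquad\Ex|h|^4\le C\sigma^2\Lambda^2+C\sigma^3K\Lambda\le C\sigma^2\Lambda^2.
\end{equation}

\emph{The brightness.} The variable $\wt\Lambda\ge0$ has mean $\Lambda$ and variance at most $C\sigma K\Lambda$. By Chebyshev's inequality, $\mathbb P[\wt\Lambda<\Lambda/2]\le C\sigma K/\Lambda$. Hence $B_0=Q+\wt\Lambda$ is independent of $h$, is at most $B$, and satisfies
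\begin{equation}\label{eq:bright}
\Ex\frac1{B_0}\le\frac2\Lambda+\frac{C\sigma K}{\Lambda Q}\le\frac C\Lambda.
\end{equation}

\emph{Decomposition of the error.} Condition on $\wt Y_1$ and $\wt Y_2$. The function $k$ has degree less than $3\ell$ in $\omega_2$. So Lemma~\ref{lem:local}(d) applies to $k|F|^2e^{i\omega\cdot t}$ for $t\in S$, and to $|kF|^2$. Since $F=F_0+h$, the conditional bias of $\wt X(t)$ is exactly $\gm{\zeta e^{i\omega\cdot t}}$, where
\[
\zeta=h\big(\av(k\ol{F_0})-1\big)+\bar h\av(kF_0)+|h|^2\av k.
\]
Bessel's inequality and~\eqref{eq:moments} now yield
\begin{equation}\label{eq:split}
\Ex\|\wt X-X\|_F^2\le\Ex\gm{|\zeta|^2}+\frac{n^2}{(1-2\delta)\tau}\,\Ex\gm{\|kF\|_2^2}.
\end{equation}
Let $\omega$ be uniform on $\Gamma$, let $u$ be independent with law $\kappa$, and put $\xi=\omega+(0,u)$ and $\lambda=n|u|$. Then $\xi$ is also uniform and independent of $u$. By Jensen's inequality, we may bound both terms of~\eqref{eq:split} by replacing $k(\omega,\cdot)$ with $k_\xi$ and averaging over $u$. Write $\Theta=|\wh X(\omega)-\wh X(\xi)|+|v(\omega)-v(\xi)|$. Lemma~\ref{lem:local} and Bernstein's inequality give
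\begin{equation}\label{eq:incr}
\Theta^2\le C\lambda^2(1+\lambda)^2\Lambda(\xi),\qquad\Lambda(\omega)\le C(1+\lambda)^2\Lambda(\xi),\qquad|w(\omega)-w(\xi)|\le C\lambda\sqrt K.
\end{equation}

\emph{The bias.} Let $\zeta_\xi(\omega)$ denote $\zeta(\omega)$ with $k_\xi$ in place of $k(\omega,\cdot)$. Use~\eqref{eq:k1} at $\xi$, and use~\eqref{eq:k3} with $f'=F_0(\omega,\cdot)-F_0(\xi,\cdot)$ and with $f'=1$. This gives
\[
|\zeta_\xi(\omega)|\le C|h(\omega)|\Big(\lambda+\frac{\Theta+|h(\omega)|+|h(\xi)|}{\sqrt{B_0(\xi)}}\Big).
\]
Take the expectation over the data. By~\eqref{eq:pilot},~\eqref{eq:bright},~\eqref{eq:incr} and the independence of $B_0$ and $h$,
\[
\Ex|\zeta_\xi(\omega)|^2\le C\sigma\Lambda(\omega)(1+\lambda)^2(\lambda^2+\sigma).
\]
Put $\alpha=n/\ell+\sqrt\sigma$. Averaging over $\omega$ and $u$ with Lemma~\ref{lem:local}(c) and~\eqref{eq:Lambda}, we obtain
\begin{equation}\label{eq:bias}
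\Ex\gm{|\zeta|^2}\le C\alpha^2\,n^2V/\tau.
\end{equation}

\emph{The variance.} By~\eqref{eq:k2}, the bound on $\|k_\xi\|_\infty$, and $|x|\le|\wh X|+|h|$,
\[
\|k_\xi F(\omega,\cdot)\|_2\le\Big(1+\frac{|\wh X(\xi)|^2}{2Q(\xi)}\Big)^{1/2}+3\Big(\frac{\delta B(\xi)+|d(\xi)|^2}{Q(\xi)}\Big)^{1/2}+C\,\frac{\Theta+|h(\xi)|}{\sqrt K}.
\]
We have $\Ex\gm B\le(2+C\sigma)\gm\Lambda$ and $\gm{|d|^2}\le K/p$. Minkowski's inequality over $\xi$, $u$ and the data therefore gives
\begin{equation}\label{eq:var}
\big(\Ex\gm{\|kF\|_2^2}\big)^{1/2}\le\sqrt V\Big(1+C_G\sqrt{\delta+1/p}+C\alpha\Big).
\end{equation}

Choose $\delta$ and $1/p$ small in terms of $G$ and $\eps$. This fixes $M_0$ and $C$. Then take $\ell/n$ to be a large constant and require $\sigma$ to be small. By~\eqref{eq:split},~\eqref{eq:bias} and~\eqref{eq:var}, the error is at most $n^2V/\tau$ times a factor as close to one as we wish.

It remains to compare $V$ with the integral in~\eqref{eq:upper}. We have $Q\ge(1-1/p)(1-\delta)KG$. Approximating $1/G$ uniformly by trigonometric polynomials of degree at most $\ell$ shows that $\langle|\wh X|^2/G\rangle\le(1+o(1))\int|\wh X|^2/G$ as $\ell\to\infty$, uniformly in $X$. This proves~\eqref{eq:upper}.
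\end{proof}

\subsection{A Lower Bound for Every Reference and Every Algorithm}
Where the specimen is much brighter than the reference, a rotation of its Fourier phase is hard to detect. The next identity quantifies this.

\begin{lemma}\label{lem:phase}
For $x\ne0$ and $z\in\CC$,
\[
\av\frac{x+ze^{i\theta}}{\ol{x+ze^{i\theta}}}=\frac{x}{\bar x}\Big(1-\frac{|z|^2}{|x|^2}\Big)_+.
\]
In particular, if $x$ is real, then $\av\sin^2\arg(x+ze^{i\theta})=\frac12\min(1,|z|^2/x^2)$.
\end{lemma}
\begin{proof}
We may take $x=1$ and $z\ge0$. For $z<1$, the quotient is $(1+ze^{i\theta})\sum_{j\ge0}(-ze^{-i\theta})^j$, whose constant term is $1-z^2$. For $z>1$, it is $(e^{2i\theta}+e^{i\theta}/z)\sum_{j\ge0}(-e^{i\theta}/z)^j$, which has no constant term. For $z=1$, it is $e^{i\theta}$. Taking real parts gives the second claim.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $P$, $J$ and $\eps\in(0,1)$ there is $C$ with the following property. Suppose that $n\ge C$, $E\le n^2/C$ and $\tau E\ge Cn^2$. There is an integer $n_0\in[n/2,n]$ such that every design $(R,m,\tau)$ and every estimator satisfy
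\begin{equation}\label{eq:lower}
\sup_{X\in\mc X}\Ex\|\wt X-X\|_F^2\ge(1-\eps)\frac{n^2}\tau\Big(1+\frac12\int\frac{EP}{Q_R+\eps E}\Big),
\end{equation}
where $Q_R=(\Phi_{n_0}\otimes\Phi_{n_0})*|\wh R|^2$. The restriction $E\le n^2/C$ is unnecessary if the condition $|X(t)|\le1$ is removed. It may be relaxed to $E\le n^2$ if the integral is omitted.
\end{theorem}

\begin{proof}
Fix a small $\eta>0$. Constants $C_1$ depend only on $P,J,\eta$. We take $n$, $n^2/E$ and $\tau E/n^2$ large in terms of these.

\emph{A family of specimens.} Choose a real trigonometric polynomial $f_1$ with $(1-3\eta)\sqrt P\le f_1\le(1-2\eta)\sqrt P$. Choose a real trigonometric polynomial $f_2$ in one variable, of mean square one, such that $\{f_2^2\ge\eta\}$ has measure at most $\eta$. A normalized Dirichlet kernel of high order will do. For an angle $\varphi$, put
\[
A(\omega)=\sqrt E\,f_1(\omega)f_2(N\omega_2-\varphi),\qquad\Xi=\{\omega:f_2(N\omega_2-\varphi)^2\ge\eta\}.
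\]
By the Riemann--Lebesgue lemma, we can fix the integer $N$ so that $\int_\Omega A^2\le(1-\eta)^2E\int_\Omega P$ for all bands and all $\varphi$.

We spread this spectrum over many pixels with a nearly all-pass filter. Kahane's theorem~\cite{Kahane} provides polynomials with $n_1$ consecutive unimodular coefficients whose modulus is $(1+o(1))\sqrt{n_1}$ uniformly on the unit circle, as $n_1\to\infty$. Choose $n_1\in[\eta n/2,\eta n]$ with $n_0=n-n_1+1$ odd. A normalized tensor square gives an $n_1\times n_1$ array $U$ with
\[
1-\eta\le|\wh U|\le1,\qquad|U(t)|\le1/n_1.
\]
Let $S_0$ be the square of side $n_0$ centered at the origin, and position $U$ so that $\operatorname{supp}U+S_0=S$.

Let $W$ be an array on $S$ with independent entries of density proportional to $(1-|z|^2/a^2)_+^4$, where $a=\eta n^{-1}(E\min_\Omega\int_\Omega P)^{1/2}$. For a second angle $\theta$, define $X$ by
\[
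\wh X=e^{i\theta}\wh UA+\wh W.
\]
For large $n$, the frequencies of $A$ lie in $S_0$, so $X$ is supported on $S$. It satisfies the band constraints by the triangle inequality, because $\|W\|_F\le na$. The coefficients of $A$ have absolute sum at most $C_1\sqrt E$, so $|X(t)|\le C_1\sqrt E/n\le1$. This is the only use of $E\le n^2/C$. Hence $X\in\mc X$, and it suffices to bound the error averaged over $W$ and over independent uniform $\theta,\varphi$.

\emph{The information inequality.} Fix $\theta$ and $\varphi$, and write $(\cdot,\cdot)$ for the Frobenius inner product. Almost surely, $F=\wh X+\wh R$ has no zero on $\Gamma$. The Fisher information of the data along the real line through $X$ in direction $h$ is then
\[
\mc I(h)=4\tau\gm{(\re\bar F\wh h)^2/|F|^2},\qquad\text{so that}\qquad\mc I(h)+\mc I(ih)=4\tau\|h\|_F^2.
\]
The last identity is the one behind the quantum limit in~\cite{BSW}. By independence and rotation invariance, the information of the prior in direction $h$ is $\mc J\|h\|_F^2$, with $\mc J\le C_1n^2/E$. The van Trees inequality~\cite{GL} states that, for every estimator,
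\begin{equation}\label{eq:vT}
\Ex\big(\re(\wt X-X,h)\big)^2\ge\frac{\|h\|_F^4}{\Ex_W\mc I(h)+\mc J\|h\|_F^2}.
\end{equation}
(Integrate $\re(\wt X-X,h)$ by parts against the derivative of the joint density along $h$, and apply Cauchy--Schwarz.)

\emph{Test directions.} Let $\mc D(\omega)=n_0^{-1}\sum_{t\in S_0}e^{-i\omega\cdot t}$. This function is real, and $\mc D^2=\Phi_{n_0}\otimes\Phi_{n_0}$. For $\xi\in\mathbb T^2$, define $h_\xi$ by $\wh h_\xi=e^{i\theta}\wh U\,\mc D(\cdot-\xi)$. It is supported on $S$, and $1-\eta\le\|h_\xi\|_F\le1$. For any array $Z$, the function $\xi\mapsto n_0e^{i\theta}(Z,h_\xi)$ is a partial Fourier sum of $\wh Z\,\ol{\wh U}$. Therefore
\begin{equation}\label{eq:bessel}
\|Z\|_F^2\ge n_0^2\int\Big[\big(\re(Z,h_\xi)\big)^2+\big(\re(Z,ih_\xi)\big)^2\Big]d\xi.
\end{equation}
Let $\mc E(\xi)$ be the mean of the integrand for $Z=\wt X-X$, taken over the data, $W$ and $\theta$. Applying~\eqref{eq:vT} to both directions and using $1/y+1/y'\ge4/(y+y')$, we get, for every $\xi$,
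\begin{equation}\label{eq:off}
\mc E(\xi)\ge\frac{4(1-\eta)^4}{4\tau+2\mc J}\ge\frac{(1-\eta)^5}\tau.
\end{equation}

\emph{The weak direction.} Since $\mc D$ is real,
\[
\mc I(ih_\xi)=4\tau\gm{|\wh U|^2\,\mc D^2(\cdot-\xi)\,\sin^2\arg\Big(A+e^{-i\theta}\frac{\wh R+\wh W}{\wh U}\Big)}.
\]
We have $\Ex|\wh R+\wh W|^2\le|\wh R|^2+\eta E$. Lemma~\ref{lem:phase} and concavity thus give
\[
\tau^{-1}\Ex_{\theta,W}\mc I(ih_\xi)\le2\gm{\mc D^2(\cdot-\xi)\min\Big(1,\frac{|\wh R|^2+\eta E}{A^2}\Big)}.
\]
Uniformly in $\varphi$, the function $A/\sqrt E$ is bounded and Lipschitz, and is bounded away from zero on $\Xi$. So for $\xi\in\Xi$ we have $A^2\ge(1-\eta)A(\xi)^2$ within distance $1/C_1$ of $\xi$. The grid mass of $\mc D^2(\cdot-\xi)$ beyond that distance is at most $C_1/n$. The sampling condition on $m$ gives $\gm{\mc D^2(\cdot-\xi)}=1$ and $\langle\mc D^2(\cdot-\xi)|\wh R|^2\rangle=Q_R(\xi)$. Hence
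\[
\frac{\Ex_{\theta,W}\mc I(ih_\xi)+\mc J}\tau\le\frac{2(Q_R(\xi)+\eta E)}{(1-\eta)A(\xi)^2}+\frac{C_1}n+\frac{C_1n^2}{\tau E}\le\frac{2(Q_R(\xi)+2\eta E)}{(1-\eta)A(\xi)^2},
\]
where the last step uses $A^2\le C_1E$. By~\eqref{eq:vT} and Jensen's inequality in $\theta$,
\begin{equation}\label{eq:on}
\mc E(\xi)\ge\frac{(1-\eta)^5}\tau\cdot\frac{A(\xi)^2}{2(Q_R(\xi)+2\eta E)}\qquad(\xi\in\Xi).
\end{equation}

In~\eqref{eq:bessel}, use~\eqref{eq:on} on $\Xi$ and~\eqref{eq:off} on its complement, which has measure at least $1-\eta$. At each $\xi$, the mean of $A^2\mathbf 1_\Xi$ over $\varphi$ is at least $(1-\eta)(1-3\eta)^2EP$. Since $n_0\ge(1-\eta)n$, this proves~\eqref{eq:lower} for small $\eta$.

For the last assertion of the theorem, take $X=W$, which lies in $\mc X$ for all $E\le n^2$, and use only~\eqref{eq:off}.
\end{proof}

\subsection{Optimality of the Design}
The bounds~\eqref{eq:upper} and~\eqref{eq:lower} have the same form. In both, the spectrum of the specimen is weighted by half the reciprocal of the smoothed reference spectrum. This weight is an algorithm-independent counterpart of the reference scaling factor of~\cite{BSLLC}. It remains to optimize it.

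\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove the claims with $O(\eps)$ in place of $\eps$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
(E+K)\Big(1+\frac{\beta E}{2K}\Big)\ge c_*E\quad\text{for all }K>0,\qquad\text{with equality at }K=E\sqrt{\beta/2}.
\end{equation}

(a) Choose $G\in\mc G_{\mc A}$ with $\int P/G\le(1+\eps)\beta$, taking $G=1$ if $P=1$. Choose $J_0$ so that, for $J\ge J_0$, the function $G$ varies by a factor of at most $1+\eps$ on each band. Then $\int|\wh X|^2/G\le(1+\eps)^2\beta E$ on $\mc X$. Apply Theorem~\ref{thm:upper} with $K=E\sqrt{\beta/2}$ and $\tau=N_p/(E+K)$, and use the equality case of~\eqref{eq:CS}.

(b) Let $C_0$ be the constant of Theorem~\ref{thm:lower}. If $\tau<C_0n^2/E$, the data can be simulated by discarding photons from data of exposure $C_0n^2/E$. The worst-case error is then at least $(1-\eps)E/C_0$, which suffices when $N_p\ge3C_0n^2$.

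Otherwise Theorem~\ref{thm:lower} applies. Comparing Fourier coefficients shows that
\[
Q_R=n_0^{-2}\sum_{t\in\mathbb Z^2}\big|\wh{R\mathbf 1_{t+S_0}}\big|^2,\qquad\int Q_R=\|R\|_F^2.
\]
Each windowed piece of $R$ is $\mc A$-valued, and so is a single pinhole. Hence $(Q_R+\eps E)/K$ belongs to $\mc G_{\mc A}$ for $K=\|R\|_F^2+\eps E$. The integral in~\eqref{eq:lower} is therefore at least $\beta E/K$. The budget gives $1/\tau\ge(1-\eps)(E+K)/N_p$, and~\eqref{eq:CS} completes the proof. The claims for $E>n^2/C$ follow in the same way from the last two sentences of Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Special Cases and Comparison}

\subsubsection{No Spectral Information}
For $P=1$, inequality~\eqref{eq:beta} gives $\beta=1$ for every alphabet, so $c_*=\frac32+\sqrt2\approx2.914$. A binary tiled reference with about $E/\sqrt2$ open pixels is asymptotically optimal. Gray levels and phase shifts give no improvement to leading order.

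\subsubsection{Unrestricted Transmission Values}
Let $\mc A$ be the unit disc. Approximating $P^{1/4}$ by a trigonometric polynomial, and scaling its coefficients into $\mc A$, shows that $\sqrt P/\int\sqrt P$ is a uniform limit of members of $\mc G_{\mc A}$. Therefore
\begin{equation}\label{eq:sqrt}
c_*=\Big(1+\frac1{\sqrt2}\int\sqrt P\Big)^2.
\end{equation}
The power spectrum of the reference should follow the \emph{amplitude} spectrum of the specimen. The same square-root rule is familiar from pre-emphasis in linear communication systems.

\subsubsection{Binary References for Low-Frequency Specimens}
For $0\le\rho<1$, the Poisson kernel can be written as
\[
g_\rho(u)=\sum_{t\in\mathbb Z}\rho^{|t|}e^{itu}=(1-\rho)^2\sum_{j\ge1}\rho^{j-1}\Big|\sum_{t=0}^{j-1}e^{itu}\Big|^2.
\]
Let $P\propto g_\rho(\omega_1)^2g_\rho(\omega_2)^2$. Then $\sqrt P$ is a uniformly convergent mixture of spectra of rectangular holes. Binary references therefore attain~\eqref{eq:sqrt}, with $\int\sqrt P=(1-\rho^2)/(1+\rho^2)$. The optimal motifs are a mixture of pinholes, slits and blocks, in which $j\times j'$ holes occur with frequency proportional to $\rho^{j+j'-2}$. As $\rho\to1$, the spectrum concentrates at low frequencies and $c_*$ tends to the quantum limit $1$.

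\subsubsection{The Pinhole, Slit, Block and Dual References}
For a pinhole, $Q_R=1$. The bound $\Phi_n(u)\le cn(1+n|u|)^{-2}$ implies $(\Phi_{n_0}*n\Phi_n)(u)\le c'u^{-2}$. Hence $Q_R=O(\omega_1^{-2})$ for a slit and $Q_R=O(\omega_1^{-2}\omega_2^{-2})$ for a block or dual reference, uniformly in $n$.

Let $E\to\infty$, $E/n^2\to0$ and $N_p/n^2\to\infty$, with the whole budget used. In all four cases $Q_R/E\to0$ almost everywhere, so the integral in~\eqref{eq:lower} tends to $1/\eps$. Small exposures are handled by discarding photons, as above. Since $\eps$ is arbitrary, the worst-case error divided by $En^2/N_p$ tends to infinity, for every fixed $P$ and $J$ and for every algorithm.

\subsubsection{Linear Algorithms}

\begin{theorem}\label{thm:linear}
Let $J=1$ and $E\le n^2$, and consider any design that meets the budget. If $\wt X$ is affine in $\wt Y$ and exact on noiseless data from $\mc X$, then its worst-case error is at least $4En^2/N_p$. For Referenced Deconvolution with any reference satisfying $|R(t)|\le1$, it is at least $E^2n^2/N_p$.
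\end{theorem}
\begin{proof}
Write $\wt X(t)=\langle g_t\wt Y\rangle+\text{const}$. Comparing the complex-linear terms in $X$ in the exactness identity gives $\langle g_t\ol{\wh R}e^{-i\omega\cdot t}\rangle=1$. With $K=\|R\|_F^2$, it follows that $\langle|g_t\wh R|^2\rangle\ge1$ and $\gm{|g_t|^2}\ge1/K$. Average over specimens with independent, equally likely entries $\pm\sqrt E/n$. By~\eqref{eq:moments}, the mean error is
\[
\frac1\tau\sum_t\gm{|g_t|^2(E+|\wh R|^2)}\ge\frac{n^2(E+K)}{N_p}\Big(1+\frac EK\Big)\ge\frac{4En^2}{N_p}.
\]
Referenced Deconvolution applies a triangular matrix $M_R^{-1}$ to $n^2$ distinct Fourier coefficients of $\wt Y$~\cite{BSLLC}. Its diagonal entries have modulus $1/|R(t_0)|\ge1$, where $t_0$ is a corner pixel of the reference. Hence $\sum_t\gm{|g_t|^2}=\|M_R^{-1}\|_F^2\ge n^2$, and the mean error is at least $En^2/\tau\ge E^2n^2/N_p$.
\end{proof}

\section{Discussion}\label{sec:disc}
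The optimal error in holographic phase retrieval is the sum of two terms: the quantum limit, and the cost of measuring the phase where the specimen outshines the reference. Balancing them against the photon budget determines the energy and the spectrum of the best reference. Linear recovery pays the second cost twice, because it does not use the specimen's own diffraction to measure its Fourier modulus.

The results have three limitations. First, the constants in the construction are very large, mainly because of the lacunary tile positions, and we have not tested it numerically. We do not determine the optimum when the reference is confined to an $n\times n$ square touching the specimen. Second, when $E$ is comparable to $n^2$, the bound $|X(t)|\le1$ excludes our hardest specimens, and the constant is only located between $1$ and $c_*$. Third, the profile is fixed and the number of photons per pixel is large. Photon-starved imaging and beamstops need further analysis.

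\appendix
\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
Sums of at most $M$ of the numbers $\nu_j$, with repetition, determine their summands. Consequently,
\begin{equation}\label{eq:r}
\av r_v=\av(r_vr_{v'})=0,\qquad\av(r_v\ol{r_{v'}})=\sum_jv_j\ol{v_j'},\qquad\|r_v\|_4^4\le2|v|^4.
\end{equation}

\subsection{Bright Neighborhoods}
Suppose that $\delta B>Q$, so that $|v|^2\le\delta B+|d|^2$. Set
\[
k=\frac{r_w}Q\quad\text{if }|x|^2\le\delta B,\qquad\qquad
k=\frac1{2Q}\Big(r_w-\frac x{\bar x}\,\ol{r_w}\Big)+\frac1{2\bar x}\quad\text{if }|x|^2>\delta B.
\]
In both cases~\eqref{eq:r} gives~\eqref{eq:k1}. The constant term of $k$ has modulus at most $(\delta B)^{-1/2}\le Q^{-1/2}$, and the other terms pair with $r_{v'}$ and $\ol{r_{v'}}$ only through $\Pi v'$. This gives~\eqref{eq:k3} and the bound on $\|k\|_\infty$.

For~\eqref{eq:k2}, use $\|kf\|_2\le|x|\,\|k\|_2+\|k\|_4\|r_v\|_4$. In the first case the right side is at most $(|x|+\sqrt2|v|)/\sqrt Q$. In the second case it is at most $(|x|^2/(2Q)+1/4)^{1/2}+3|v|/\sqrt Q$. Both bounds imply~\eqref{eq:k2}.

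\subsection{Neighborhoods of Moderate Brightness}
Suppose that $\delta B\le Q$. Then $(x,v)/|v|$ lies in the compact set
\[
\Sigma=\{(x,v):\ |x|^2\le1/\delta,\ |v|=1,\ \max\nolimits_j|v_j|^2\le1/M\}.
\]
It suffices to find, on $\Sigma$, kernels of uniformly bounded degree and size that satisfy~\eqref{eq:k1} and
\begin{equation}\label{eq:goal}
\|kf\|_2^2<1+|x|^2/2+\delta.
\end{equation}
Indeed, we then divide the kernel by $|v|$. Since $Q\le|v|^2\le B\le Q/\delta$, this gives~\eqref{eq:k2} and $\|k\|_\infty\le C/\sqrt Q\le C/\sqrt{\delta B}$, and hence~\eqref{eq:k3}.

On $\Sigma$, the uniqueness of sums gives, for $j,j'\le M$,
\[
\av\big(r_v^j\,\ol{r_v}^{\,j'}\big)=0\quad(j\ne j'),\qquad j!\,(1-j^2/M)\le\av|r_v|^{2j}\le j!.
\]
For the lower bound, keep only the $j$-tuples of distinct indices. Thus, along any sequence with $M\to\infty$, the law of $r_v(\theta)$ converges to that of a standard complex Gaussian $Z$. This is the lacunary central limit phenomenon of Salem and Zygmund~\cite{SZ}.

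Put $\psi=\av(f/\bar f)$. If also $x\to x_0$ along the sequence, then $\psi\to\Ex[(x_0+Z)/\ol{(x_0+Z)}]$. This limit vanishes if $x_0=0$. Otherwise, with $y=|x_0|^2$, Lemma~\ref{lem:phase} bounds its modulus by
\[
\Ex(1-|Z|^2/y)_+\le\Ex e^{-|Z|^2/y}=\frac y{1+y},\qquad\text{and}\qquad\frac1{1-(\frac y{1+y})^2}=\frac{(1+y)^2}{1+2y}\le1+\frac y2.
\]
By a subsequence argument, there is $M_0(\delta)$ such that for all $M\ge M_0$, all $H$ and all points of $\Sigma$,
\[
(1-|\psi|^2)^{-1}<1+|x|^2/2+\delta.
\]

Fix such $M$ and $H$, and a point of $\Sigma$. The function $g=(1-\psi\bar f/f)/(1-|\psi|^2)$ satisfies
\[
\av g=1,\qquad\av(gf/\bar f)=0,\qquad\|g\|_2^2=(1-|\psi|^2)^{-1}.
\]
Since $f$ is bounded and nonzero almost everywhere, there are trigonometric polynomials $k_0$ with $k_0\bar f$ arbitrarily close to $g$ in $L^2$. The corrected kernel
\[
k=k_0+\big(1-\av(k_0\bar f)\big)r_v-\av(k_0f)\,\ol{r_v}
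\]
satisfies~\eqref{eq:k1} exactly, by~\eqref{eq:r}. The two correction coefficients tend to zero as $k_0\bar f\to g$, so $k$ satisfies~\eqref{eq:goal} for a suitable $k_0$.

For fixed $k_0$, the corrected kernel depends continuously on $(x,v)$, so~\eqref{eq:goal} persists on a neighborhood. By compactness, a finite list of polynomials $k_0$ serves all of $\Sigma$. Given $(x,v)$, correct each member of the list and select the first that minimizes $\|kf\|_2$. The degree, size and cost are bounded in terms of $\delta$, $M$ and $H$. \qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
(a) The numerators $\sin^2(nu/2\mp\pi/4)$ of the two shifted Fej\'er kernels sum to one. Together with the usual upper bound on $\Phi_n$, this shows that $\phi$ is comparable, within absolute constants, to $\prod_jn(1+n|\omega_j|)^{-2}$. The stated inequalities follow.

(b) Fix a smooth compactly supported $\chi$ equal to one on $[-1,1]^2$, and put $\Psi(\omega)=\sum_t\chi(t/n)e^{i\omega\cdot t}$. Then $f=\Psi*f$, and Poisson summation gives $|\partial_2\Psi|\le cn\phi$. By Cauchy--Schwarz, $|\partial_2f|^2\le cn^2\,\phi*|f|^2$. Integrate along the segment from $\xi$ to $\xi+(0,u)$ and use~(a).

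(c) For $j=0,2,4$, the function $\Phi_\ell(u)^3\sin^j(u/2)$ is a trigonometric polynomial of degree less than $m$, so its grid mean equals its integral. The integral is at least $\ell^2/c$ for $j=0$, and at most $c\ell^{2-j}$ for $j=2,4$. Now use $|u|\le\pi|\sin(u/2)|$.

(d) After the substitution $\theta=L\omega_2$, a term $e^{i(j\omega_2+\nu\theta)}$ with $|j|<L$ and $0<|\nu|\le3D$ has frequency $j+\nu L$. Since $0<|j+\nu L|<4DL=m$, its grid mean vanishes. \qed

\begin{thebibliography}{99}\small

\bibitem{ATYW} G.~Ajjanagadde, C.~Thrampoulidis, A.~Yedidia and G.~Wornell, \emph{Near-optimal coded apertures for imaging via Nazarov's theorem}, Proc. IEEE ICASSP, 2019.

\bibitem{BS} D.~A. Barmherzig and J.~Sun, \emph{Towards low-photon nanoscale imaging: holographic phase retrieval via maximum likelihood optimization}, arXiv:2105.11512.

\bibitem{BSLLC} D.~A. Barmherzig, J.~Sun, P.-N. Li, T.~J. Lane and E.~J. Cand\`es, \emph{Holographic phase retrieval and reference design}, arXiv:1901.06453.

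\bibitem{Dual} D.~A. Barmherzig, J.~Sun, P.-N. Li, T.~J. Lane and E.~J. Cand\`es, \emph{Dual-reference design for holographic coherent diffraction imaging}, arXiv:1902.02492.

\bibitem{Bouchet} D.~Bouchet, J.~Dong, D.~Maestre and T.~Juffmann, \emph{Fundamental bounds on the precision of classical phase microscopes}, arXiv:2011.04799.

\bibitem{BSW} D.~J. Brady, T.~J. Schulz and C.~Wang, \emph{Multiscale phase retrieval}, arXiv:2012.04891.

\bibitem{DJ} J.~A. Davis and J.~Jedwab, \emph{Peak-to-mean power control in OFDM, Golay complementary sequences, and Reed--Muller codes}, IEEE Trans. Inform. Theory \textbf{45} (1999), 2397--2417.

\bibitem{DNT} J.~Ding, M.~Noshad and V.~Tarokh, \emph{Complementary lattice arrays for coded aperture imaging}, arXiv:1506.02160.

\bibitem{GL} R.~D. Gill and B.~Y. Levit, \emph{Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound}, Bernoulli \textbf{1} (1995), 59--79.

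\bibitem{Golay} M.~J.~E. Golay, \emph{Complementary series}, IRE Trans. Inform. Theory \textbf{7} (1961), 82--87.

\bibitem{Kahane} J.-P. Kahane, \emph{Sur les polyn\^omes \`a coefficients unimodulaires}, Bull. London Math. Soc. \textbf{12} (1980), 321--342.

\bibitem{Marchesini} S.~Marchesini et al., \emph{Ultrafast, ultrabright, X-ray holography using a uniformly-redundant array}, arXiv:0801.4969.

\bibitem{KK} A.~Mecozzi, C.~Antonelli and M.~Shtaif, \emph{Kramers--Kronig coherent receiver}, Optica \textbf{3} (2016), 1220--1227.

\bibitem{SZ} R.~Salem and A.~Zygmund, \emph{On lacunary trigonometric series}, Proc. Natl. Acad. Sci. USA \textbf{33} (1947), 333--338.

\bibitem{Schlotter} W.~F. Schlotter et al., \emph{Multiple reference Fourier transform holography with soft x rays}, Appl. Phys. Lett. \textbf{89} (2006), 163112.

\bibitem{vdV} A.~W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

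\end{thebibliography}
\end{document}
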